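# Resolution Limits of Entropy-based Novelty Evaluation for Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kernel-based Entropic Novelty (KEN) method reads the novel modes of a generative model from the positive eigenvalues of a difference of Gaussian kernel covariance matrices. We ask how many modes it can resolve. Consider $k$ point-mass modes at mutual distance at least $\Delta$, in any dimension, and let $t=\Delta^2/\sigma^2$ for bandwidth $\sigma$. We determine the worst-case ratio between a reported and a true novel frequency. With $z=ke^{-t}$, it equals $(\sqrt{z+4}-\sqrt z)^2/4$ up to an error exponentially small in $t$, and a star-shaped configuration attains this value. Equivalently, we find the asymptotically exact minimum of the smallest eigenvalue of a Gaussian kernel matrix on $k$ separated points. The score itself survives far beyond the threshold $k\approx e^t$. For a fixed novelty parameter and large $t$, it is accurate for every configuration with $k\le e^{3t}$, which no argument based only on the size of pairwise kernel values can show. Conversely, we construct models with disjoint modes and $k\le e^{4.2t}$ whose score is exponentially small.

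## 1 Introduction

Comparing two generative models often means finding the sample types that one produces more often than the other. Zhang, Li and Farnia [1] do this with the matrix $\Lambda_{\mathbf X|\eta\mathbf Y}=C_{\mathbf X}-\eta C_{\mathbf Y}$, formed from the kernel covariances of a test model $\mathbf X$ and a reference model $\mathbf Y$. Its positive eigenvalues estimate the excess frequencies of the test modes, and their entropy is the KEN score.

Large models have many modes, while the bandwidth cannot be reduced below the scale of a single mode. It is therefore natural to fix $t=\Delta^2/\sigma^2$ and ask how large $k$ can be. For point-mass modes and fixed $\eta$, Theorem 2 of [1] bounds the squared $\ell_2$ error of the frequencies by $O(ke^{-t})$. This controls the total error when $k\ll e^{t/2}$. Gershgorin's theorem controls every individual frequency in the same range.

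In this work, we show that there are two distinct resolution limits, both beyond that range. The first concerns individual modes, and we locate it exactly. At $k\approx e^t$, a novel mode can be masked by neighbors placed around it in orthogonal directions, and no arrangement masks it asymptotically better. The second concerns the KEN score, and lies between $e^{3t}$ and $e^{4.2t}$. The two are linked: our proof of the exact first limit uses the fact that the second exponent exceeds $2$.

Our contributions, all for the Gaussian kernel and large $t$, are:

- Determining the worst-case shrinkage of novel frequencies for point-mass modes, throughout the critical window $k=ze^t$.
- Proving that the overlap between modes has an exponentially small total effect on the spectrum when $k\le e^{3t}$ and $\eta$ is fixed.
- Constructing a test model that is entirely novel but has a vanishing KEN score, with $k\le e^{4.2t}$.

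## 2 Related Work

**Spectral evaluation of generative models.** The relation between kernel spectra and mixture components is studied in [2], and kernel spectra define the Vendi diversity score [3]. The KEN method is due to [1], and [4] makes it scalable with random Fourier features. Our question concerns the population spectrum that these algorithms approximate.

**Conditioning of kernel matrices.** The standard lower bounds on the smallest eigenvalue in terms of separation depend on the dimension [5, Chapter 12]. Gassiat and Naulet [6] prove the dimension-free bound $k^{-2}e^{-26k}(tk)^{k-1}$ for $tk\le1$. It is sharp up to $e^{O(k)}$, as shown by points on a line. We treat the opposite regime $t\to\infty$, where we obtain the exact limit and a different extremal configuration.

**State discrimination and codes.** The orthonormal vectors in Theorem 1 form a square-root, or pretty good, measurement [7]. Alrabiah and Guruswami [8] use this measurement to bound the rate of binary codes of given relative distance. Theorem 1 applies to arbitrary Euclidean sets and depends only on their size and separation. Theorem 3 combines the pure-state feature map of [8] with Gilbert–Varshamov expurgation and a covering argument in the style of [9].

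**Semigroup methods.** Our starting point is the matrix Stroock–Varopoulos inequality (see [10]), which yields the exponent $2$ in place of $3$. We strengthen it at extremal weights by a second-variation argument, related to the link between hypercontractivity and maximal correlation [11]. We also use ball-growing decompositions [12], and a splitting of $t$ into halves that parallels the treatment of separation distance in [13].

## 3 Preliminaries

### 3.1 Novelty Evaluation for Mixture Models

As in [1], let $\mathbf X\sim\sum_{i=1}^k\omega_iP_i$ and $\mathbf Y\sim\sum_{i=1}^k\gamma_iQ_i$, where some weights may vanish. The means of $P_i$ and $Q_i$ are $\mu_i$ and $\mu_i'=\mu_i+\delta_i$, and both have total variance at most $\sigma_i^2$. We assume $\|\mu_i'-\mu_j'\|\ge\Delta$ for $i\ne j$. The modes are *point masses* if all $\sigma_i$ and $\delta_i$ vanish.

For $\eta\ge1$, sort the excess frequencies $\nu_i=\omega_i-\eta\gamma_i$ in decreasing order. Put $\nu_i^+=\max\{\nu_i,0\}$, with $\nu_i^+=0$ for $i>k$.

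### 3.2 Kernel Covariance Matrix and the KEN Score

We divide all data vectors by $\Delta$. The Gaussian kernel of bandwidth $\sigma$ then has a feature map $\phi_t$ with
$$\langle\phi_t(x),\phi_t(y)\rangle=e^{-t\|x-y\|^2/2},\qquad t=\Delta^2/\sigma^2 .$$
A finite set $\mathcal X=\{x_1,\dots,x_k\}$ in a Euclidean space of any dimension is *separated* if its pairwise distances are at least $1$. Its kernel matrix $K_t$ is positive definite for $t>0$.

Let $C_{\mathbf X}=\mathbb E[\phi_t(\mathbf X)\phi_t(\mathbf X)^\top]$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\Lambda_{\mathbf X|\eta\mathbf Y}$, padded with zeros. The score is
$$\mathrm{KEN}_\eta=\sum_i\lambda_i\log\frac S{\lambda_i},\qquad S=\sum_i\lambda_i .$$
Its target $\mathrm{KEN}^*_\eta$ is the same expression with $\nu_i^+$ in place of $\lambda_i$.

Logarithms are natural, and $\|\cdot\|_p$ denotes the Schatten norm on matrices. The constants $c,C>0$ are absolute and may change between occurrences.

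## 4 The Resolution Limit of the KEN Score

We first consider a single mixture and show that its feature vectors are nearly orthonormal on average. All proofs are in the Appendix.

**Theorem 1.** *Let $x_1,\dots,x_k$ be separated with $k\le e^{3t}$, and let $w$ be a probability vector. There are orthonormal vectors $e_1,\dots,e_k$ in the feature space such that*
$$\sum_{i=1}^kw_i\|\phi_t(x_i)-e_i\|^2\le Ce^{-ct}.$$

This does not follow from the bound $e^{-t/2}$ on the inner products. For $n=e^t$ a power of two, the standard and Hadamard bases of $\mathbb R^n$ together form $2e^t$ unit vectors that obey this bound. Yet the two bases have identical covariance matrices.

Theorem 1 gives the following guarantee for two mixtures.

**Theorem 2.** *In the setting of Section 3, suppose $k\le e^{3t}$. Then*
$$\sum_{i\ge1}|\lambda_i-\nu_i^+|\le\xi:=C(1+\eta)e^{-ct}+\frac2\sigma\sum_{i=1}^k\Big[\omega_i\|\delta_i\|+(\omega_i+\eta\gamma_i)\sigma_i\Big].$$
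*If the modes are point masses and $\xi\le1/e$, then $|\mathrm{KEN}_\eta-\mathrm{KEN}^*_\eta|\le\xi\log(k/\xi^2)$.*

The next example shows that the exponent $3$ cannot be raised to $4.2$.

**Theorem 3.** *For every large $t$, there is a separated set of $k\le e^{4.2t}$ points in dimension $O(t)$ with the following property. There are $\mathbf X,\mathbf Y$, uniform on disjoint subsets of it, such that for every $\eta\ge1$,*
$$\mathrm{KEN}^*_\eta\ge4t\qquad\text{and}\qquad\mathrm{KEN}_\eta\le Ce^{-ct}.$$

For point masses, fixed $\eta$ and large $k$, the separation needed for a reliable score therefore lies between $0.48\,\sigma\sqrt{\log k}$ and $0.58\,\sigma\sqrt{\log k}$.

## 5 The Exact Resolution Limit for Individual Modes

An interpretable evaluation should retain every novel mode, including rare ones. This is governed by the conditioning of $K_t$. Define
$$\psi(z)=\Big(\frac{\sqrt{z+4}-\sqrt z}2\Big)^2 .$$
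The *star* consists of $x_1=0$ and $k-1$ orthonormal vectors.

**Theorem 4.** *Let $k\ge2$, $t>0$ and $z=ke^{-t}$. Taking infima over all separated $k$-point sets in all dimensions,*
$$\big|\inf\lambda_{\min}(K_t)-\psi(z)\big|\le Ce^{-ct},\qquad\Big|\inf\frac1{(K_t^{-1})_{11}}-\frac1{1+z}\Big|\le Ce^{-ct}.$$
*The star attains both infima up to $Ce^{-ct}$.*

**Theorem 5.** *Let $k\ge3$, $t>0$ and $z=ke^{-t}$. Consider all pairs of mixtures on $k$ separated point-mass modes with $\nu_1>0$.*

*(a) For each $\eta\ge1$, the infimum of $\min_{i:\nu_i>0}\lambda_i/\nu_i$ is within $Ce^{-ct}$ of $\psi(z)$.*

*(b) The infimum of $\lambda_1/\nu_1$, taken also over $\eta\ge1$, is within $Ce^{-ct}$ of $1/(1+z)$.*

Thus, as $t\to\infty$, every novel frequency is guaranteed to retain a $1-o(1)$ fraction of its value if and only if
$$\Delta^2/\sigma^2-\log k\to+\infty .$$
At $\Delta^2=\sigma^2\log k$, the limiting worst-case fractions are $(3-\sqrt5)/2$ for an arbitrary novel frequency and $1/2$ for the leading one. Part (b) is attained as $\eta\to\infty$. This is the large-$\eta$ setting that [1] uses to detect missing modes.

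## 6 Conclusion

We determined how far the separation guarantee of the KEN method can be improved for individual point-mass modes, and showed that the star is the asymptotically worst configuration. We also showed that the aggregate score resolves at least the cube of the corresponding number of modes. Between the two limits, the score is accurate although individual novel modes can be almost absent from the spectrum.

## 7 Limitations

We do not determine the exact exponent for the score, which lies in $[3,4.2]$. Theorem 5 and the score bound in Theorem 2 concern point masses. Within-mode variance enters only through the additive term in Theorem 2. The star uses dimension $k-1$, so lower-dimensional data may behave better. Finally, our constant $c$ is small, so the guarantees are asymptotic and give no useful numerical bounds at moderate $t$.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

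Fix $p=1+\varepsilon\in(1,2]$ and a separated set $\mathcal X$. For $u\in\mathbb R^k_{\ge0}$, define
$$\rho=\operatorname{diag}(u)^{1/2}K_t\operatorname{diag}(u)^{1/2},\qquad\Psi_t(u)=\operatorname{Tr}\rho^p,\qquad\pi_i=(\rho^p)_{ii},$$
$$M_p(\mathcal X,t)=\max_{u\ne0}\Psi_t(u)/\|u\|_p^p .$$
We show that $M_p$ is close to $1$ by bounding the rate at which $\Psi_t$ decreases.

When differentiating, we take $t>0$ and discard the points with $u_i=0$, so that $\rho$ has positive eigenvalues $\rho_a$. View $f\in\mathbb R^k$ as a diagonal matrix, with entries $f_{ab}$ in an orthonormal eigenbasis of $\rho$. Set
$$B(f)=\sum_{a,b}f_{ab}^2\,\rho_a\rho_b\frac{\rho_a^\varepsilon-\rho_b^\varepsilon}{\rho_a-\rho_b},$$
where the quotient is a derivative if $\rho_a=\rho_b$. We have $\Psi_t(ue^{hf})=\operatorname{Tr}(\rho^{1/2}e^{hf}\rho^{1/2})^p$. The divided-difference formula for trace functions therefore gives, at $h=0$,
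$$\partial_h\Psi_t(ue^{hf})=p\sum_i\pi_if_i,\qquad\partial_h^2\Psi_t(ue^{hf})=p\sum_i\pi_if_i^2+pB(f).\tag{1}$$

Given a center $\bar x$, let $f^{(l)}_i$ be the $l$-th coordinate of $x_i-\bar x$. Put
$$B=\sum_lB(f^{(l)}),\qquad W=\sum_i\pi_i\|x_i-\bar x\|^2 .$$
For $\tau\in(0,1)$, let $y_\tau>0$ solve $2y/\sinh2y=\tau$, and define
$$r_p(\tau)=\frac p{2\varepsilon}\cdot\frac{\cosh y_\tau-\cosh((2/p-1)y_\tau)}{\cosh y_\tau-1}.$$
Setting $r_p(\tau)=2/p$ for $\tau\ge1$ makes $r_p$ continuous.

**Lemma 1.** *We have $0\le\Psi_t(u)-\|u\|_p^p\le2W$. If $\tau\ge1$ or $B\le\varepsilon\tau W$, then*
$$-\partial_t\Psi_t(u)\ge\varepsilon\,r_p(\tau)\big(\Psi_t(u)-\|u\|_p^p\big).$$

*Proof.* Let $D=\sum_{i,j}\|x_i-x_j\|^2(\rho^{p/2})_{ij}^2=\sum_l\|[f^{(l)},\rho^{p/2}]\|_2^2$. Jensen's inequality gives $\pi_i\ge u_i^p$ and $(\rho^{p/2})_{ii}\le u_i^{p/2}$. By separation,
$$0\le\Psi_t(u)-\|u\|_p^p\le\sum_{i\ne j}(\rho^{p/2})_{ij}^2\le D .$$

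Put $m_{ab}=(\rho_a\rho_b)^{p/2}\sum_l(f^{(l)}_{ab})^2$ and $y_{ab}=\frac p2|\log(\rho_a/\rho_b)|$. Using $\partial_t\rho=-\frac12\sum_l[f^{(l)},[f^{(l)},\rho]]$ and expanding in the eigenbasis, we obtain
$$W=\sum m_{ab}\cosh y_{ab},\qquad D=2\sum m_{ab}(\cosh y_{ab}-1),$$
$$-\partial_t\Psi_t=p\sum m_{ab}\big(\cosh y_{ab}-\cosh((2/p-1)y_{ab})\big),$$
$$B=\sum m_{ab}\frac{\sinh(\varepsilon y_{ab}/p)}{\sinh(y_{ab}/p)}\ \ge\ \varepsilon\sum m_{ab}\frac{y_{ab}}{\sinh y_{ab}} .$$
In particular $D\le2W$, and the lemma holds if $D=0$.

Otherwise, let $\cosh\bar y$ be the $m$-weighted average of $\cosh y_{ab}$, with $\bar y>0$. The function
$$\frac y{\sinh y}=\int_0^\infty\frac{dv}{1+2v\cosh y+v^2}$$
is convex in $\cosh y$, so $B/W\ge2\varepsilon\bar y/\sinh2\bar y$. If $\tau<1$, the hypothesis thus forces $\bar y\ge y_\tau$.

For $s\in[0,1]$, the ratio $\sinh(sy)/\sinh y$ is nonincreasing. Hence $\cosh y-\cosh sy$ is a convex function of $\cosh y-1$ that vanishes at $0$, and its ratio to $\cosh y-1$ is nondecreasing. Jensen's inequality with $s=2/p-1$ now gives $-\partial_t\Psi_t\ge\varepsilon r_p(\tau)D$. ∎

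As $p\downarrow1$, $r_p(\tau)$ tends to $r(\tau)=y_\tau\coth(y_\tau/2)$, with $r(1)=2$.

**Lemma 2.** $a_0:=\inf_{0<\tau\le1}\,[\,r(\tau)-3(1-\tau)\,]>0$.

*Proof.* The function is continuous, equals $2$ at $\tau=1$, and tends to infinity as $\tau\to0$. So it suffices to prove positivity. Write $y=y_\tau$ and $v=y^2$. Multiplying the function by $\sinh(2y)/y$ gives
$$\cosh2y+2\cosh y+7-\frac{3\sinh2y}y=4+\sum_{n\ge1}\frac{(2n-5)4^n+4n+2}{(2n+1)!}v^n\ge4-v-\frac{v^2}{20}+\frac{v^3}{70}+\frac{v^4}{500}.$$
Since $v^3\ge8v^2-16v$ and $v^4\ge256v-768$, this is at least $2.4-0.72v+0.06v^2=0.06(v-6)^2+0.24$. ∎

Call $\kappa>0$ *admissible* if, for every $p>1$ close enough to $1$,
$$\sup\{M_p(\mathcal X,t):\mathcal X\text{ separated},\ |\mathcal X|\le e^{\kappa t}\}=e^{o(t)}\qquad(t\to\infty).$$
The value $1/2$ is admissible, because then $K_t\preceq2I$ by Gershgorin's theorem. Any positive number below an admissible one is admissible.

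**Lemma 3.** *Let $n=\lceil12/a_0\rceil$. If $\kappa\le3$ is admissible, then so is $\kappa/(1-2^{-n})$.*

*Proof.* Take any $p$ close enough to $1$ that the admissibility bound holds and
$$r_p(j/n)\ge3(1-j/n)+3a_0/4\qquad(1\le j\le n).$$
Fix $\delta>0$, let $\ell$ be large in terms of $p,\kappa,\delta$, and put $t_j=(1-2^{-j})\ell/\kappa$. Admissibility, together with the trivial bound $M_p\le|\mathcal X|^\varepsilon$ for bounded $t$, gives
$$M_p(\mathcal X',t)\le e^{\delta\ell}\quad\text{whenever }t\le\ell/\kappa\text{ and }|\mathcal X'|\le e^{\kappa t}.\tag{2}$$
We prove that $M_p(\mathcal X,t_n)\le e^{4\delta\ell}$ whenever $|\mathcal X|\le e^\ell$. Since $\delta$ is arbitrary, this proves the lemma.

In Steps 1–3, assume also that $\mathcal X$ has diameter at most $12\ell$. For $0\le j\le n$, define $q_j\in[1,p]$ by $p/q_j=p-\varepsilon j/n$, so that $q_j-1\le\varepsilon j/n$. With $\theta=e^{2\delta\ell}$, set
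$$R_j(t)=\max_{u\ge0,\ \|u\|_{q_j}=1}\big(\Psi_t(u)-\theta\|u\|_p^p\big),\qquad\beta_j(t)=e^{3\delta\ell-\varepsilon(1-j/n)\kappa t}.$$

*Step 1: the penalty is negligible at a maximizer.* Suppose $j\ge1$, $0<t\le t_n$ and $R:=R_j(t)>\beta_j(t)$. Let $u$ be a maximizer. Write $q=q_j$, $\tau=j/n$, $\Theta=\theta\|u\|_p^p$ and $\Psi=\Psi_t(u)=R+\Theta$.

By homogeneity, the function
$$v\mapsto\Psi_t(v)-\theta\|v\|_p^p-R\|v\|_q^p\tag{3}$$
attains its maximum $0$ at $u$. By (1), its first variation gives
$$\pi_i=\theta u_i^p+Ru_i^q.\tag{4}$$

Let $J=\{i:u_i^q\ge e^{-\kappa t}\}$, so $|J|\le e^{\kappa t}$, and split $\Theta=\Theta_J+\Theta_{J^c}$. Since $p/q-1=\varepsilon(1-\tau)$,
$$\Theta_{J^c}\le\theta e^{-\varepsilon(1-\tau)\kappa t}=e^{-\delta\ell}\beta_j(t)\le e^{-\delta\ell}\Psi .$$
Let $G=\sum_iu_i\phi_t(x_i)\phi_t(x_i)^\top$, which has the same nonzero eigenvalues as $\rho$. Let $G_J$ be the partial sum over $J$. By (4), Hölder's inequality and (2),
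$$\Theta_J\le\sum_{i\in J}\pi_i=\operatorname{Tr}(G^\varepsilon G_J)\le\Psi^{1-1/p}\|G_J\|_p\le\Psi^{1-1/p}(e^{-\delta\ell}\Theta_J)^{1/p}.$$
Thus $\Theta_J\le e^{-\delta\ell/\varepsilon}\Psi$, and so $\Theta\le2e^{-\delta\ell}\Psi$. For large $\ell$, it follows that $\Theta\le4e^{-\delta\ell}R$.

*Step 2: the maximum decreases quickly.* Choose the center $\bar x=\sum_iu_i^qx_i$, so that each $f=f^{(l)}$ satisfies $\sum_iu_i^qf_i=0$. The second derivative of (3) along $ue^{hf}$ is nonpositive. By (1) and (4), this says
$$B(f)\le\varepsilon\theta\sum_iu_i^pf_i^2+(q-1)R\sum_iu_i^qf_i^2 .$$
Sum over $l$, and use $R\le2W$ from Lemma 1 together with Step 1:
$$B\le\varepsilon\big((12\ell)^2\Theta+\tau W\big)\le\varepsilon\big(\tau+8(12\ell)^2e^{-\delta\ell}\big)W .$$
For large $\ell$, Lemma 1 and the continuity of $r_p$ give
$$-\partial_t\Psi_t(u)\ge\varepsilon\big(3(1-\tau)+a_0/2\big)R .$$
Now $R_j(t-h)\ge R+\Psi_{t-h}(u)-\Psi_t(u)$ and $\kappa\le3$. Hence, wherever the continuous function $R_j/\beta_j$ exceeds $1$, the upper left derivative of its logarithm is at most $-\varepsilon a_0/2$.

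*Step 3: induction on $j$.* We claim that $R_j(t_j)\le\beta_j(t_j)$. This holds for $j=0$, since $q_0=1$ and $\Psi_0(u)=\|u\|_1^p$.

Assume it for $j-1$. Hölder's inequality gives $\|u\|_{q_{j-1}}^p\le e^{\varepsilon\ell/n}\|u\|_{q_j}^p$, so
$$\frac{R_j(t_{j-1})}{\beta_j(t_{j-1})}\le e^{\varepsilon(\ell-\kappa t_{j-1})/n}=e^{\varepsilon2^{1-j}\ell/n}.$$
On the other hand,
$$\frac{\varepsilon a_0}2(t_j-t_{j-1})\ge\frac{\varepsilon a_02^{-j}\ell}6\ge\frac{\varepsilon2^{1-j}\ell}n .$$
By Step 2, the ratio is at most $1$ at time $t_j$, which proves the claim. Since $q_n=p$, we conclude that $M_p(\mathcal X,t_n)\le\theta+e^{3\delta\ell}\le2e^{3\delta\ell}$.

*Step 4: removing the diameter assumption.* Choose a point, and take the least integer $m\ge0$ such that the ball of radius $4(m+1)$ around it holds at most twice as many remaining points as the ball of radius $4m$. Then $m\le\log_2|\mathcal X|$. Make the inner ball a cluster, set the annulus aside, and continue with the remaining points.

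This places at least half of the points in clusters of diameter at most $12\ell$ and mutual distance greater than $4$. Repeating on the points set aside partitions $\mathcal X$ into at most $1+2\ell$ such families of clusters.

Within one family, the between-cluster part of $K_{t_n}$ has operator norm at most $e^{\ell-8t_n}\le1$, since $t_n\ge\ell/6$. The matrix $\rho$ of the family is therefore at most its block-diagonal part plus $\operatorname{diag}(u)$. The triangle inequality for $\|G\|_p$ over the families gives
$$M_p(\mathcal X,t_n)^{1/p}\le(1+2\ell)\big((2e^{3\delta\ell})^{1/p}+1\big)\le e^{4\delta\ell/p}.\qquad∎$$

We now finish the proof of Theorem 1. Iterating Lemma 3 gives an admissible $\kappa>3$. Fix a corresponding $p$. If $k\le e^{3t}$, then $M_p(\mathcal X,3t/\kappa)\le e^{o(t)}$ uniformly in $\mathcal X$. Lemma 1 with $\tau=1$, applied on $[3t/\kappa,t]$, yields
$$M_p(\mathcal X,t)-1\le e^{o(t)}e^{-(2\varepsilon/p)(1-3/\kappa)t}\le Ce^{-ct}.$$

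By compactness we may assume that all $w_i>0$. Put $u_i=w_i^{1/p}$. The columns of $\rho^{1/2}\operatorname{diag}(u)^{-1/2}$ have Gram matrix $K_t$, so we identify them with the vectors $\phi_t(x_i)$. Let $e_1,\dots,e_k$ be the standard basis.

Let $Z_i$ have the spectral distribution of $\rho/u_i$ at $e_i$. Then
$$\mathbb EZ_i=1,\qquad\mathbb EZ_i^p=\pi_i/w_i,\qquad\mathbb EZ_i^{1/2}=\langle\phi_t(x_i),e_i\rangle .$$
Log-convexity of moments gives $\mathbb EZ_i^{1/2}\ge(\mathbb EZ_i^p)^{-1/(2\varepsilon)}\ge1-(\mathbb EZ_i^p-1)/(2\varepsilon)$. Therefore
$$\sum_iw_i\|\phi_t(x_i)-e_i\|^2\le\frac{\Psi_t(u)-1}\varepsilon\le Ce^{-ct}.\qquad∎$$

#### A.1.2 Proof of Theorem 2

Unit vectors satisfy $\|aa^\top-bb^\top\|_1\le2\|a-b\|$, and $\|\phi_t(x)-\phi_t(y)\|\le\sqrt t\,\|x-y\|$. Replacing each component by the point $x_i=\mu_i'/\Delta$ thus changes $\Lambda_{\mathbf X|\eta\mathbf Y}$, in trace norm, by at most the second term of $\xi$.

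Apply Theorem 1 with $w_i=(\omega_i+\eta\gamma_i)/(1+\eta)$. By the Cauchy–Schwarz inequality,
$$\Big\|\Lambda_{\mathbf X|\eta\mathbf Y}-\sum_i\nu_ie_ie_i^\top\Big\|_1\le\xi .$$
By Lidskii's inequality, the sorted positive eigenvalues of two self-adjoint trace-class operators differ in $\ell_1$ by at most their trace-norm distance. This proves the first claim.

For point masses, both sequences have at most $k$ nonzero entries and sum to at most $1$. The function $\zeta(x)=-x\log x$ satisfies $|\zeta(x)-\zeta(y)|\le\zeta(|x-y|)$ for $x,y\in[0,1]$ with $|x-y|\le1/2$. Since $\mathrm{KEN}_\eta=\sum_i\zeta(\lambda_i)-\zeta(S)$, concavity bounds the error by $\xi\log(k/\xi)+\xi\log(1/\xi)$. ∎

#### A.1.3 Proof of Theorem 3

Let $L=\log(1/0.98)$ and $d=\lceil3t/(2L)\rceil$. Place each string $s\in\{\pm1\}^d$ at the point $s\sqrt{L/(2t)}$. Strings at Hamming distance $m$ have kernel value $0.98^m$, and they are at distance at least $1$ if $m\ge d/3$. A feature map on these points is
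$$\phi(s)=\bigotimes_{l=1}^d\big(\sqrt{0.99},\ s_l\sqrt{0.01}\big).$$

Let $h$ be the binary entropy and $R=0.0563$. Then
$$h(0.01)<0.0561<R<0.0566<\log2-h(1/3).$$
Fix $b\in(0.01,1/2)$ with $h(b)<R$. Let $\Pi$ project onto the basis tensors that use the second coordinate in at most $bd$ factors. Its rank is at most $e^{h(b)d}$, and for every $s$,
$$\|(I-\Pi)\phi(s)\|^2=\Pr[\mathrm{Bin}(d,0.01)>bd]\le e^{-cd}.$$

Draw two independent lists of $n=\lceil e^{Rd}\rceil$ uniform strings, with empirical covariances $\widehat C$ and $\widehat C'$. Independence gives $\mathbb E\|\Pi(\widehat C-\widehat C')\Pi\|_2^2\le2/n$. Hence
$$\mathbb E\|\widehat C-\widehat C'\|_1\le4e^{-cd/2}+\sqrt{2e^{h(b)d}/n}.$$
Delete every entry at Hamming distance less than $d/3$ from another entry of either list. The expected deleted fraction is at most $2ne^{-(\log2-h(1/3))d}$.

Both expectations are exponentially small in $d$, so by Markov's inequality both quantities are exponentially small for some outcome. Let $\mathbf X$ and $\mathbf Y$ be uniform on the two surviving lists. Deleting a fraction $\epsilon$ of a list changes its covariance by at most $2\epsilon$ in trace norm, so $\|C_{\mathbf X}-C_{\mathbf Y}\|_1\le Ce^{-ct}$.

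Since $3R/(2L)=4.18\ldots$, for large $t$ we have $k\le2n\le e^{4.2t}$ and $\mathrm{KEN}^*_\eta\ge\log(n/2)\ge4t$. Finally, $\Lambda_{\mathbf X|\eta\mathbf Y}\preceq C_{\mathbf X}-C_{\mathbf Y}$ gives
$$\mathrm{KEN}_\eta\le S\log k\le\|C_{\mathbf X}-C_{\mathbf Y}\|_1\log k\le Ce^{-ct}.\qquad∎$$

#### A.1.4 Proof of Theorem 4

All quantities being compared lie in $[0,1]$, so we may assume that $t$ is large. Call a quantity *negligible* if its absolute value is at most $Ce^{-ct}$.

The matrices
$$N_\pm(z)=\begin{pmatrix}1&\pm\sqrt z\\\pm\sqrt z&1+z\end{pmatrix}$$
have determinant $1$ and smallest eigenvalue $\psi(z)$. Consequently $1/(2+z)\le\psi(z)\le1/(1+z)$. We also use the identity $1/(K_t^{-1})_{11}=\min\{v^\top K_tv:v_1=1\}$.

**Upper bounds.** For the star, restrict $K_t$ to vectors that are constant on the $k-1$ leaves. In the natural orthonormal basis, the restriction is $N_+(z')-\operatorname{diag}(0,e^{-t})$ with $z'=(k-1)e^{-t}$. The two quantities are therefore at most $\psi(z')$ and $1/(1+z')$. Both functions are $1$-Lipschitz in $\sqrt z$, and $|\sqrt z-\sqrt{z'}|\le e^{-t/2}$.

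**Lower bounds.** These are trivial if $z>e^{t/120}$, so assume $z\le e^{t/120}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel. A vector $a$ in any feature space defines a function $x\mapsto\langle a,\phi_t(x)\rangle$ whose $\mathcal H$-norm is at most $\|a\|$. We construct one test function for a few large coefficients and another for many small ones.

**Lemma 4.** *Let $w$ be a unit vector supported on a set $H$ with $|H|\le e^{t/10}$. There is $f\in\mathcal H$ with $\|f\|\le1$ such that*
$$\sum_{i\in H}w_if(x_i)\ge1-2e^{-t/40},\qquad|f(x_j)|\le e^{-t/2}\quad(j\notin H).$$

*Proof.* Realize $\phi_t(x)$ in $L^2$ as the square root of the density of $\mathcal N(x,I/(4t))$. The pointwise product $\phi_t(x)\phi_t(y)$ is then $e^{-t\|x-y\|^2/2}$ times the density of $\mathcal N((x+y)/2,I/(4t))$.

Let $V_i$, $i\in H$, be the Voronoi cells of $\{x_i\}_{i\in H}$. Put $U_i=(x_i+V_i)/2$, which lies in $V_i$ by convexity. The vector $\sum_iw_i\phi_t(x_i)\mathbf 1_{U_i}$ has norm at most $1$. With $Z$ a standard Gaussian vector, it defines
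$$f(x)=\sum_{i\in H}w_i\,e^{-t\|x-x_i\|^2/2}\,\Pr[x+Z/\sqrt t\in V_i].$$
The probabilities sum to $1$. Hence, at any $x_j$, the terms with $i\ne j$ contribute at most $e^{-t/2}$ in absolute value.

A union bound gives $\Pr[x_i+Z/\sqrt t\notin V_i]\le|H|e^{-t/8}\le e^{-t/40}$. Thus $\sum_iw_if(x_i)\ge1-e^{-t/40}-|H|^{1/2}e^{-t/2}$. ∎

**Lemma 5.** *Let $w$ be a unit vector with $\|w\|_\infty\le e^{-t/40}$. There is $g\in\mathcal H$ with $\|g\|\le1+Ce^{-ct}$ and $\sum_{j=1}^k(g(x_j)-w_j)^2\le Ce^{-ct}$.*

*Proof.* Discard the coordinates with $|w_i|\le e^{-t}$, whose total norm is negligible. Split the rest into $O(t)$ dyadic classes $A$, on which $b_A/2<|w_i|\le b_A\le e^{-t/40}$. Then $|A|\le4/b_A^2$. Put
$$s_A=\tfrac13\log\min\{4/b_A^2,\ e^{1.1t}\}\in[t/60,\ 0.37t],$$
so that $|A|\le e^{3s_A}$.

Theorem 1, applied to $A$ at time $s_A$ with uniform weights, gives orthonormal vectors $e_i$, $i\in A$. Realize $\phi_{t/2}$ as a tensor product over the partition of $[0,t/2]$ by all the points $s_A$. Then $\phi_{t/2}=\phi_{s_A}\otimes\phi_{t/2-s_A}$ for every $A$, in one common space. Define
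$$\chi_i=e_i\otimes\phi_{t/2-s_A}(x_i)\qquad(i\in A).$$
These vectors are orthonormal within each class. Theorem 1, and Bessel's inequality with separation, give respectively
$$\sum_{i\in A}\|\chi_i-\phi_{t/2}(x_i)\|^2\le Ce^{-ct}|A|,\tag{5}$$
$$\sum_{i\in A\setminus\{j\}}\langle\chi_i,\phi_{t/2}(x_j)\rangle^2\le e^{s_A-t/2}\qquad(1\le j\le k).\tag{6}$$

Take $\phi_t=\phi_{t/2}\otimes\phi_{t/2}$ and $g_A=\sum_{i\in A}w_i\,\chi_i\otimes\chi_i$. This vector defines the function $g_A(x)=\sum_{i\in A}w_i\langle\chi_i,\phi_{t/2}(x)\rangle^2$. Let $g=\sum_Ag_A$.

By (6), the terms with $i\ne j$ contribute to $g_A(x_j)$ at most
$$b_Ae^{s_A-t/2}\le(4b_A)^{1/3}e^{-t/2}\le2e^{-t/120}e^{-t/2}$$
in absolute value. The squares of these contributions sum over $j$ to at most $4ze^{-t/60}\le4e^{-t/120}$.

For $j\in A$, the term $i=j$ differs from $w_j$ by at most $2b_A\|\chi_j-\phi_{t/2}(x_j)\|$. By (5) and $b_A^2|A|\le4$, these errors are negligible in $\ell_2$. Summing over the $O(t)$ classes proves the interpolation bound.

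For the norm, note that $\|g_A\|^2=\sum_{i\in A}w_i^2$ in the tensor space. For distinct classes $A,A'$, put $T=\sum_{i\in A,\,j\in A'}\langle\chi_i,\chi_j\rangle^2$. Bessel's inequality gives $T\le|A|$. Using (6) for $A$ and (5) for $A'$ gives $T\le Ce^{-ct}|A'|$. Taking the geometric mean of the two bounds shows that
$$|\langle g_A,g_{A'}\rangle|\le b_Ab_{A'}T\le\frac{4T}{\sqrt{|A||A'|}}$$
is negligible. There are $O(t^2)$ pairs, so $\|g\|\le1+Ce^{-ct}$. ∎

Now let $v$ be a unit vector and $F=\sum_iv_i\phi_t(x_i)\in\mathcal H$, so that $\|F\|^2=v^\top K_tv$. Put
$$H=\{i:|v_i|>e^{-t/20}\},\qquad\alpha=\|v_H\|,\qquad\beta=\|v_{H^c}\| .$$
Then $|H|\le e^{t/10}$. Take $f$ from Lemma 4 for $v_H/\alpha$, or $f=0$ if $H$ is empty. Take $g$ from Lemma 5 for $v_{H^c}/\beta$ if $\beta\ge e^{-t/40}$, and $g=0$ otherwise. In all cases, the Cauchy–Schwarz inequality gives
$$\langle f,F\rangle\ge\alpha-\sqrt z\,\beta-Ce^{-ct},\qquad\langle g,F\rangle\ge\beta-Ce^{-ct}.\tag{7}$$

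The inner product $\langle f,g\rangle$ is negligible. To see this when both functions are nonzero, let $F_H=\sum_{i\in H}v_i\phi_t(x_i)/\alpha$. Then $\|F_H\|^2\le1+|H|e^{-t/2}$ and $\langle f,F_H\rangle\ge1-2e^{-t/40}$, so $\|f-F_H\|$ is negligible. Also $\langle F_H,g\rangle$ is negligible by Lemma 5, because $v_{H^c}$ vanishes on $H$.

Put $\alpha'=\max\{\alpha-\sqrt z\beta,0\}$ and $m=(\alpha'^2+\beta^2)^{1/2}\in(0,1]$. The function $(\alpha'f+\beta g)/m$ has norm at most $1+Ce^{-ct}$. Testing $F$ against it and using (7) gives
$$\|F\|\ge m-Ce^{-c_1t}\tag{8}$$
for an absolute constant $c_1\in(0,1/120]$.

If $\alpha\ge\sqrt z\beta$, then $m^2$ is the quadratic form of $N_-(z)$ at the unit vector $(\alpha,\beta)$. Otherwise $m^2=\beta^2\ge1/(1+z)$. In both cases $m^2\ge\psi(z)$, which proves the first lower bound.

For the second, we may assume $z\le e^{c_1t}$, since otherwise $1/(1+z)$ is negligible. Then (8) and $\psi(z)\ge1/(2+z)$ give $\|F\|\ge\frac12e^{-c_1t/2}$. Moreover, $\alpha\le\alpha'+\sqrt z\beta\le\sqrt{1+z}\,m$. Using (8) again,
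$$|v_1|\le\alpha+e^{-t/20}\le\sqrt{1+z}\,\big(\|F\|+Ce^{-c_1t}\big)\le\sqrt{1+z}\,\big(1+Ce^{-c_1t/2}\big)\|F\| .$$
This holds for every unit vector $v$, so $(K_t^{-1})_{11}\le(1+z)(1+Ce^{-ct})$. ∎

#### A.1.5 Proof of Theorem 5

Suppose $\nu_i>0$. For $v$ supported on $\{1,\dots,i\}$, let $f_v\in\mathcal H$ be the function of least norm with $f_v(x_j)=v_j$ for all $j\le k$. Then
$$\|f_v\|^2=v^\top K_t^{-1}v,\qquad\langle f_v,\Lambda_{\mathbf X|\eta\mathbf Y}f_v\rangle=\sum_{j\le i}\nu_jv_j^2\ge\nu_i\|v\|^2 .$$
The Courant–Fischer theorem gives $\lambda_i\ge\nu_i\lambda_{\min}(K_t)$ and $\lambda_1\ge\nu_1/(K_t^{-1})_{11}$. Theorem 4 now gives both lower bounds.

For the upper bound in (a), let $\mathbf X$ be uniform on a star with $k-1$ points, and put $\mathbf Y$ on one further separated point. Then $\nu_{k-1}=1/(k-1)$ and $\Lambda_{\mathbf X|\eta\mathbf Y}\preceq C_{\mathbf X}$. Hence
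$$\lambda_{k-1}/\nu_{k-1}\le\psi\big((k-2)e^{-t}\big)\le\psi(z)+Ce^{-t/2}.$$

For (b), put $\mathbf X$ at the center of the $k$-point star and let $\mathbf Y$ be uniform on its leaves, so that $\nu_1=1$. Then
$$\lambda_1=\max_{\|f\|\le1}\big(f(x_1)^2-\eta\,\mathbb Ef(\mathbf Y)^2\big),$$
where $f$ may be restricted to the finite-dimensional span of the feature vectors. By compactness, as $\eta\to\infty$ this decreases to the maximum of $f(x_1)^2$ over such functions that vanish on the leaves. That maximum is $1/(K_t^{-1})_{11}$, which for the star is at most $1/(1+z)+e^{-t/2}$. ∎
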